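# Steering Sequential Defaults with Vanishing Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study networks of debts and credit default swaps in the reversible model of Papp and Wattenhofer, where banks announce recovery rates one by one and the announcements may cycle forever. We ask whether an authority can lead such a system to an equilibrium if it is only allowed to help. It may guarantee a minimum recovery rate for a bank, but it may not alter a contract or make a bank announce less than it can pay.

We show that this is possible in every non-degenerate network, that is, whenever each swap writer has external assets or a simple debt. There is a schedule of guarantees, fixed in advance, under which every fair ordering converges to the same equilibrium of the original network, and the costs of the rounds have a finite sum. We then establish the limits of such an intervention. If the authority covers at most a fraction $\lambda<1$ of a bank's liabilities, then it fails on a system of four banks. With unlimited guarantees and control of the ordering, it may still need $2^{\Omega(n)}$ steps on $n$ banks. Finally, finding any approximate equilibrium that guarantees can reach is PSPACE-complete, already for accuracy $\Theta(1/n)$.

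## 1 Introduction

A default in a financial network is rarely an isolated event. The creditors of the bank lose assets, and the credit default swaps (CDSs) written on it create new obligations between third parties. These banks then have to revise their own position, and a bank that failed earlier may even recover.

Papp and Wattenhofer [17] introduced the *reversible model* of this process, and showed that it behaves badly. It can loop forever, its outcome depends on the order of announcements, and some equilibria cannot be reached at all. They discuss two remedies. An authority can impose an equilibrium, overriding the balance sheets of the banks. Alternatively, it can change the update rule and freeze the CDSs of defaulting banks. The second remedy ensures termination, but it rewrites contracts, so the final state need not be an equilibrium of the original network.

A lender of last resort has a weaker instrument: it can stand behind the liabilities of a bank. Such a guarantee only pushes recovery rates upward, and it is supposed to become unnecessary in the end. Is this enough to bring every network to an equilibrium? Does the authority have to control the ordering? How large must the guarantees be, and for how long are they needed?

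The obvious policy is to pick an equilibrium and guarantee its recovery rates. We will see that this can leave the authority paying forever, whichever equilibrium it picks. Nonetheless, a successful policy exists under the standard non-degeneracy assumption, without which there may be no equilibrium at all. Our results are as follows.

- *Convergence:* Every non-degenerate network has a schedule of guarantees under which the process converges to an equilibrium, from every initial state and for every fair ordering. The costs of the rounds are summable. Only the reference entities of CDSs and the banks without external assets need a guarantee (Theorem 3).
- *Size of the guarantees:* No cap below 100% of a bank's liabilities works for all networks, even if the authority chooses the ordering (Theorem 2).
- *Duration:* There are networks with polynomially bounded integer weights where every policy and every ordering needs $2^{\Omega(n)}$ steps to come within distance $\frac12$ of any equilibrium that guarantees can attain (Theorem 9).
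- *Complexity:* It is PSPACE-complete to find an approximate equilibrium that guarantees can reach. Hardness holds for accuracy $\Theta(1/n)$ (Theorem 10).

Guarantees thus single out a nonempty set of *attainable* equilibria. In debt-only networks, this set consists of the familiar greatest clearing vector. With CDSs, predicting even one feature shared by all attainable equilibria is PSPACE-hard.

## 2 Related Work

The clearing model for simple debts is due to Eisenberg and Noe [7]. Schuldenzucker, Seuken and Battiston added CDSs, proved that non-degenerate networks have an equilibrium [19], and showed that approximate clearing is PPAD-complete [20]. The hardness bounds were improved in [13, 5], and Čertík [4] recently determined the threshold error at which the problem becomes tractable. These results are static: any approximate equilibrium counts as a solution, whether or not the system can get there.

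The closest work is [17], which defines our sequential process. It proves NP-hardness for several questions about orderings, simulates finite-tape Turing machines, and gives a system that needs exponentially many steps under every ordering. These constructions assume that every announcement is exact. With guarantees, any bank can be restored to solvency at any moment, and a failing bank can be stopped at any intermediate rate. Our lower bounds hold against this much larger set of moves.

Bailouts in networks have been studied as an optimization problem over capital injections, e.g. by Jackson and Pernoud [14] and by Egressy and Wattenhofer [6]. In game theory, Monderer and Tennenholtz [16] implement pure Nash equilibria with promised payments that are never made, and Zhang et al. [21] steer no-regret learners with payments that vanish on average. Such payments can reward any action, so the mediator can push a player in any direction and choose the target. A guarantee pushes in one direction only, and the target cannot be chosen freely.

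We use several known ideas. Our schedule follows a path of fixed points given by Browder's theorem [3], as homotopy methods for games do [11], and it relies on the standard analysis of asynchronous contractions [1]. Goldberg, Papadimitriou and Savani [10] showed that computing the solution selected by various homotopy methods is PSPACE-complete. Our hardness result is in the same spirit, but it concerns all sequences of announcements, including those that jump far away from any homotopy path. The forward and backward motion in our lower bound is inspired by the Brouwer functions of Hirsch, Papadimitriou and Vavasis [12], and we make computations reversible with the tree traversal of Lange, McKenzie and Tapp [15]. To our knowledge, steering the sequential process by guarantees has not been considered before.

## 3 Model Definition

### 3.1 Banks, contracts and equilibria

A system has a set $B$ of $n$ banks. Bank $v$ has external assets $e_v\ge0$. A *simple debt* obliges $u$ to pay $\delta_{u,v}\geq 0$ to $v$. A *CDS* written by $u$ obliges it to pay $\delta^w_{u,v}(1-r_w)$ to $v$, where $\delta^w_{u,v}\ge 0$ and $r_w$ is the recovery rate of a third bank $w$, the *reference entity*. A *state* is a vector $r\in[0,1]^B$. Liabilities and assets are
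$$l_{u,v}(r)=\delta_{u,v}+\sum_w\delta^w_{u,v}(1-r_w),\qquad l_v(r)=\sum_u l_{v,u}(r),\qquad a_v(r)=e_v+\sum_u r_u\,l_{u,v}(r).$$
The rate that $v$ can afford is $F_v(r)=1$ if $a_v\ge l_v$, and $F_v(r)=a_v/l_v$ otherwise. An *equilibrium* is a state with $F(r)=r$. We write $\|\cdot\|$ for the maximum norm, and $y^+=\max(y,0)$.

Following [19], a system is *non-degenerate* if every bank that writes a CDS has positive external assets or owes a positive simple debt. We assume this throughout; degenerate systems may have no equilibrium [5, 4].

A bank without outgoing contracts has $F_v\equiv1$. For every other bank, $F_v=a_v/\max(a_v,l_v)$, and the denominator is at least the smallest positive weight or external asset $d$. Hence $F$ is semialgebraic and $L$-Lipschitz, with $L=\max(1,4\Sigma/d)$, where $\Sigma$ is the total weight of all contracts.

### 3.2 Sequential defaulting with guarantees

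In the reversible model, the process starts from the all-ones state, and in each step one bank $v$ replaces $r_v$ by $F_v(r)$. An *ordering* is the sequence of banks that make these steps; we allow steps that change nothing. An ordering is *fair* if each bank appears infinitely often. We cut a fair ordering into *rounds*, each ending as soon as all banks have appeared in it.

A *guarantee* for $v$ is a floor $\varphi_v\in[0,1]$. While it is in force, the authority pledges $(\varphi_vl_v-a_v)^+$ additional assets to $v$, so a step of $v$ becomes
$$r_v:=\max(\varphi_v,F_v(r)).$$
The *cost* of the guarantee in state $r$ is $(\varphi_v-F_v(r))^+$, the fraction of $v$'s liabilities covered by the pledge. The cost of a round is the largest cost of any guarantee during that round.

For lower bounds, we let the authority choose both the ordering and the floors at every step. An *admissible step* thus replaces one coordinate $r_v$ by any value in $[F_v(r),1]$. A state is *reachable* if finitely many admissible steps lead to it from the all-ones state. An equilibrium is *attainable* if it is a limit of reachable states.

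Finally, a state is *$\varepsilon$-stable* if
$$F_v(r)\le r_v\le F_v(r)+\varepsilon\qquad\text{for all }v.$$
These are exactly the states in which the process can come to rest under guarantees of cost at most $\varepsilon$. They are our approximate equilibria.

### 3.3 Gates

In constructions, we work with the *loss* $x_v=1-r_v$. We use a source bank, whose external assets exceed the total weight of its contracts, and a sink bank without liabilities. Both always have rate 1. By holding CDSs from the source and owing debts and CDSs to the sink, a bank can be given any $a_v$ and $l_v$ that are affine in the losses of other banks, with nonnegative coefficients. We call such a bank a *gate*.

The *true loss* of $v$ is $f_v=1-F_v$. It equals $(l_v-a_v)/l_v$ if $l_v>a_v$, and 0 otherwise. An admissible step sets $x_v$ to a value in $[0,f_v]$, and an $\varepsilon$-stable state has $f_v-\varepsilon\le x_v\le f_v$.

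## 4 Basic Properties

### 4.1 Choosing the target

Guarantees make new equilibria available. In the branching gadget of [17], two banks have $f_u=1-x_v$ and $f_v=1-x_u$. The unaided process cannot reach the symmetric equilibrium, while floors of $\frac12$ reach it in two steps.

They do not make every equilibrium available. In a debt-only network, $F$ is monotone and there is a greatest equilibrium $\bar r$. Admissible steps preserve $r\ge\bar r$, so no other equilibrium is attainable.

We also cannot expect exact stabilization in finite time. As in the debt cycle of [17], let $u$ owe one unit each to $v$ and to the sink, and let $v$ owe one unit to $u$, with no external assets. The only equilibrium has $r_u=r_v=0$, but admissible steps keep both rates positive.

More importantly, it does not suffice to guarantee the target.

**Lemma 1.** *There is a system where, for every equilibrium $r^*$, the floors $\varphi=r^*$ keep the process in its initial state forever, at cost $\frac12$.*

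*Proof.* Take three gates with
$$(a_w,l_w)=(1+2x_v,\ 2),\qquad(a_u,l_u)=(1,\ 4x_w+4x_v),\qquad(a_v,l_v)=(1,\ 4x_u).$$
In an equilibrium, $x_w=(\frac12-x_v)^+$, so $l_u\ge2$. This gives $x_u\ge\frac12$, then $x_v\ge\frac12$, and then $x_w=0$. The floor of $w$ is therefore 1. Under this floor, $u$ and $v$ never acquire a liability, and $f_w$ stays at $\frac12$. ∎

Here the authority has to let $w$ default temporarily, although $w$ is solvent in every equilibrium.

### 4.2 Capped guarantees

The authority must also be prepared to cover almost all liabilities of a bank.

**Theorem 2.** *For every $\lambda\in[0,1)$, there is a non-degenerate system of four banks with the following property. Under any ordering and any guarantees of cost at most $\lambda$, the process never enters a $\lambda$-stable state, and none of its limit points is an equilibrium.*

*Proof.* Let $h=(1-\lambda)/2$. Besides the source and the sink, take two gates with
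$$(a_u,l_u)=(x_v/h^2,\ 1),\qquad(a_v,l_v)=(1,\ 1+x_u/h^2).$$
If $x_v=0$ then $f_u=1$, and if $x_v\ge h$ then $f_u=0$. If $x_u=0$ then $f_v=0$, and if $x_u\ge h$ then $f_v\ge1-h$. A step announces a loss between $f-\lambda$ and $f$, and $1-h-\lambda=h$. Hence both losses stay in the closed set $\{0\}\cup[h,1]$.

No such state is $\lambda$-stable, and in particular none is an equilibrium. Indeed, in a $\lambda$-stable state, $x_v=0$ would imply $x_u\ge h$ and then $x_v\ge h$. Likewise, $x_v\ge h$ would imply $x_u=0$ and then $x_v=0$. ∎

## 5 Achieving Convergence

We now show that uncapped guarantees always succeed.

**Theorem 3.** *Consider a non-degenerate system, and let $G\subseteq B$ contain all reference entities and all banks with $e_v=0$. There are an equilibrium $r^*$ and floor vectors $\varphi^1,\varphi^2,\dots$, all zero outside $G$, with the following property. For every initial state and every fair ordering, if $\varphi^k$ is in force in round $k$, then the process converges to $r^*$, and the costs of all rounds have a finite sum.*

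The idea is to keep each defaulting bank of $G$ strictly above the rate it can afford. Such a bank does not react to small changes in the network, since its floor absorbs them. The authority can therefore move all floors a little without setting off any feedback. It remains to find a route along which this margin shrinks to zero.

### 5.1 A path of supported states

Let $U=B\setminus G$. An *anchor* is a pair $(\rho,s)$ of a state and a margin $s\in[0,1]$ such that
$$\rho_v=\min(1,F_v(\rho)+s)\quad(v\in G),\qquad\qquad\rho_v=F_v(\rho)\quad(v\in U).\tag{1}$$
Anchors with $s=1$ have rate 1 on all of $G$. Anchors with $s=0$ are equilibria.

**Lemma 4.** *There is a continuous path of anchors from $s=1$ to $s=0$, along which every coordinate is monotone on each of finitely many pieces.*

*Proof.* Browder's theorem [3] states that for a continuous map $\Phi:[0,1]^n\times[0,1]\to[0,1]^n$, the set $\{(\rho,s):\Phi(\rho,s)=\rho\}$ has a connected component that meets both $s=0$ and $s=1$. We apply it to the right-hand side of (1). The set of anchors is semialgebraic. Any two points in a connected component of such a set are joined within it by a continuous semialgebraic path, and a continuous semialgebraic function of one variable is piecewise monotone [2]. ∎

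Note that $s$ need not decrease along this path. The authority may have to increase its support before it can withdraw it.

### 5.2 Holding the system at an anchor

The banks in $U$ receive no help, so we need them to settle on their own. Since they have external assets, there is an $\eta\in(0,1]$ with $F_v\ge\eta$ for all $v\in U$. Let $X$ be the set of states with $r_v\ge\eta$ on $U$. It contains $\rho$ for every anchor $(\rho,s)$, and the process stays in $X$ after its first round.

**Lemma 5.** *There are constants $\kappa<1$ and $\mu\ge1$ such that the metric*
$$D(r,r')=\max\Big(\mu\max_{v\in G}|r_v-r'_v|,\ \max_{v\in U}|\ln r_v-\ln r'_v|\Big)$$
*on $X$ satisfies $\|r-r'\|\le D(r,r')$, and $|\ln F_v(r)-\ln F_v(r')|\le\kappa D(r,r')$ for all $v\in U$.*

*Proof.* The first inequality holds for any $\mu\ge1$, since $\ln$ has slope at least 1 on $(0,1]$.

For the second, first fix the coordinates in $G$. This fixes all liabilities. For $v\in U$, the partial derivative of $\ln a_v$ with respect to $\ln r_u$ is $r_ul_{u,v}/a_v\geq 0$. Summed over $u\in U$, these derivatives are at most $1-e_v/a_v$, which is bounded by a constant $\kappa_0\in[0,1)$. Moreover, $\ln F_v$ is either identically zero or equal to $\min(0,\ln a_v-\ln l_v)$. Changing the $U$-coordinates from $r$ to $r'$ therefore changes $\ln F_v$ by at most $\kappa_0D(r,r')$.

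Changing the $G$-coordinates changes $\ln F_v$ by at most $\frac{L}{\eta\mu}D(r,r')$. For large $\mu$, we have $\kappa=\kappa_0+\frac L{\eta\mu}<1$. ∎

**Lemma 6.** *Let $(\rho,s)$ be an anchor, and let the floors equal $\rho$ on $G$ and zero on $U$. Suppose that $r\in X$, and that $D(r,\rho)\le s/L$ or $s=1$. Then no step increases $D(r,\rho)$, each round multiplies it by at most $\kappa$, and all costs are at most $2s$.*

*Proof.* A bank $v\in G$ announces exactly $\rho_v$. This is clear if $\rho_v=1$. Otherwise $s<1$, and
$$F_v(r)\le F_v(\rho)+L\|r-\rho\|\le F_v(\rho)+s=\rho_v.$$
A bank $v\in U$ announces $F_v(r)$, and $|\ln F_v(r)-\ln\rho_v|\le\kappa D(r,\rho)$ by Lemma 5.

So the distance never increases, and the hypothesis persists. Once a bank has moved in a round, its term in $D$ is at most $\kappa$ times the distance at the start of the round. The cost bound is trivial for $s=1$. Otherwise, $\rho_v-F_v(r)\le s+F_v(\rho)-F_v(r)\le2s$. ∎

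### 5.3 The schedule

*Proof of Theorem 3.* We measure the distance between anchors by $D(\rho,\rho')+|s-s'|$. The path of Lemma 4 has finite length in this metric, since its coordinates, and the logarithms of its $U$-coordinates, are bounded and piecewise monotone.

Let $(\rho^0,s_0)$ be the start of the path, with $s_0=1$. Given $(\rho^i,s_i)$ with $s_i>0$, let $(\rho^{i+1},s_{i+1})$ be the first later point at distance $s_i/(4L)$ from it. This point exists, because the end of the path is at distance at least $s_i$. We have $s_{i+1}\ge\frac34s_i>0$, so the sequence is infinite.

The sum $\sum_is_i$ is at most $4L$ times the length of the path, and so it is finite. Hence $s_i\to0$, and $\rho^i$ converges to a state $r^*$. By continuity, $(r^*,0)$ is an anchor, so $r^*$ is an equilibrium.

The schedule consists of stages. In stage $i$, the floors on $G$ equal $\rho^i$. We ensure that stage $i$ ends with
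$$D(r,\rho^i)\le s_i/(2L).\tag{2}$$
For stage 0, a fixed number of rounds suffices by Lemma 6, because the process is in $X$ after one round and $X$ has finite diameter. Every later stage lasts $k_0$ rounds, where $\kappa^{k_0}\le\frac12$. If (2) holds, then stage $i+1$ starts with
$$D(r,\rho^{i+1})\le\frac{s_i}{2L}+\frac{s_i}{4L}\le\frac{s_{i+1}}L,$$
and Lemma 6 gives (2) for $i+1$.

None of these choices depends on the initial state or the ordering. Throughout stage $i\ge1$ we have $\|r-\rho^i\|\le s_i$, so the process converges to $r^*$. The rounds after stage 0 cost at most $2k_0\sum_is_i$ in total. ∎

Since the schedule works from any state, the authority does not even need to know the contracts, provided that it sees the balance sheets. The argument is Gold's identification by enumeration [9].

**Corollary 7.** *There is a single policy that observes only the ordering and the current vectors $r$ and $F(r)$, and has the following property. In every non-degenerate system on $B$ with rational data, and for every fair ordering, it makes the process converge to an equilibrium with costs tending to zero.*

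*Proof.* Enumerate these systems. Run the schedule of the current candidate, with $G=B$. Whenever the observed $F(r)$ differs from the candidate's prediction, start afresh with the next candidate. The true system is never discarded, so some candidate is kept forever. Its map agrees with $F$ along the rest of the process, and by continuity also at the limit. The claim follows from Theorem 3 for this candidate. ∎

## 6 Duration and Complexity

Theorem 3 gives no bound on the duration of the intervention. We first observe that if the authority also controls the ordering, then exponential time and polynomial space suffice to bring the system to rest at a small cost.

**Lemma 8.** *Let $0<\varepsilon\le1$ and $N=\lceil4L/\varepsilon\rceil$. In every non-degenerate system, some $\varepsilon$-stable state is reachable through states whose coordinates are all multiples of $1/N$, and hence in at most $(N+1)^n$ steps.*

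*Proof.* Take the path of Lemma 4 for $G=B$, and follow it until the margin first equals $\varepsilon/2$. Choose states $\rho^0,\dots,\rho^k$ along this part, from its start to its end, with $\|\rho^i-\rho^{i+1}\|\le1/N$. Here $\rho^0$ is the all-ones state. Let $\hat\rho^i$ be $\rho^i$ rounded up to multiples of $1/N$.

We move from $\hat\rho^i$ to $\hat\rho^{i+1}$ one coordinate at a time. Every state $r$ on the way is within $2/N$ of $\rho^{i+1}$, so
$$F_v(r)\le\min\big(1,F_v(\rho^{i+1})+\varepsilon/2\big)\le\rho^{i+1}_v\le\hat\rho^{i+1}_v.$$
Thus all steps are admissible, and the last state $r=\hat\rho^k$ satisfies $F(r)\le r$. It also satisfies $r_v\le F_v(r)+(L+1)/N+\varepsilon/2\le F_v(r)+\varepsilon$. ∎

For polynomially bounded integer data and $\varepsilon=\Theta(1/n)$, this gives $2^{O(n\log n)}$ steps. The bound is tight up to the logarithm in the exponent.

**Theorem 9.** *There is an infinite family of non-degenerate systems with integer data bounded by a polynomial in $n$, and an accuracy $\varepsilon=\Theta(1/n)$, such that the following holds. Every sequence of admissible steps from the all-ones state needs $2^{\Omega(n)}$ steps to enter an $\varepsilon$-stable state, or to come within distance $\frac12$ of an attainable equilibrium.*

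In contrast, an authority that may impose rates can install any equilibrium in $n$ steps. One might still hope to predict where the slow process can end. This is also hard.

**Theorem 10.** *Given a non-degenerate system with rational data and a rational $\varepsilon\in(0,1]$, a reachable $\varepsilon$-stable state can be computed in polynomial space, and this task is PSPACE-hard. More precisely, for polynomially bounded integer data, $\varepsilon=\Theta(1/n)$ and a given bank $z$, it is PSPACE-hard to distinguish between the following cases:*

- *$r_z<\frac12$ in all reachable $\varepsilon$-stable states and all attainable equilibria;*
- *$r_z=1$ in all of them.*

We outline the construction behind both theorems here; the complete proofs are in Appendix A.

We encode a configuration of a reversible computation by a set of banks with substantial losses. A new loss can only be announced if it fits a complete encoding of a neighboring configuration, or if it belongs to the initial configuration and nothing later is left. Guarantees can erase losses but cannot create them. The authority can therefore run the computation in either direction or restart it, but it cannot skip ahead.

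The harder part is to exclude early equilibria. The encoded configurations sustain each other, and such positive feedback normally has a tipping point, at which the authority could balance the system. We choose the thresholds so that a fully established encoding moves forward, while an encoding at its tipping point moves backward. At the initial configuration there is no tipping point. This leaves the end of the computation as the only place to rest.

## Appendix A: Lower bound construction

### A.1 Tracks

A *track* consists of a set $V$ of $m$ *tokens*, split into ten *classes* $V_0,\dots,V_9$, a symmetric *conflict* relation on $V$, and *frames* $S_0,\dots,S_T$ with $T\ge3$. Class indices are taken modulo 10. Each frame $S_t\subseteq V_t$ has exactly $q$ tokens, and we set $S_t=\emptyset$ for $t<0$ and $t>T$. A token may belong to many frames. We require two properties.

- **(T1)** Two tokens conflict if the cyclic distance of their classes is at least 3. They do not conflict if it is 0 or 2.
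- **(T2)** For $0\le t\le T$ and either sign, $S_{t\pm1}$ is exactly the set of tokens of $V_{t\pm1}$ that conflict with no token of $S_t$.

In particular, there are no conflicts between $S_t$ and $S_{t'}$ when $|t-t'|\le2$.

**Lemma 11.** *Fix a deterministic one-tape Turing machine. For every input on which it halts using $q$ cells, including end markers, there is a track with $m=\Theta(q)$ such that:*

1. *the tokens, the conflicts and $S_0,S_1,S_2$ are computable in time polynomial in $q$;*
2. *$T$ is at least the running time of the machine;*
3. *certain tokens, recognizable in polynomial time, are marked as accepting or rejecting. No frame before $S_T$ has a marked token. The frame $S_T$ has one, and all its marks agree with the answer of the machine.*

*Proof.* By standard modifications, we may assume that the machine makes at least three steps, moves its head in every step, and never re-enters its initial state. It keeps the input and the end markers on a read-only layer of the tape. It begins with a sweep that gets stuck unless the head starts on the left marker and the work layer is blank.

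A configuration is any word of length $q$ in which exactly one cell carries the head and the state. Join each configuration to its successor, if there is one. The component of the start configuration is a tree, rooted at the final configuration. The start configuration is a leaf. Because of the sweep, it is the only configuration of this tree in the initial state.

The edges at a configuration are determined by the cells within distance 1 of the head. Each edge has one of constantly many names, consisting of a transition and the label "in" or "out". A *dart* is a configuration together with one of its edges. We write it as a word by storing the name of the edge in the head cell. Let $\sigma$ cross this edge and then select the next edge at the new configuration, in a fixed cyclic order of names. This is a permutation of the darts, and on a tree it runs through all darts in one cycle.

Let $d_0$ be the only dart of the start configuration, let $d_t=\sigma^t(d_0)$, and let $T$ be the first index at which the final configuration appears. The walk follows edges of the tree, so $T$ is at least the running time. Call a pair $(d,\sigma(d))$ *legal* if $d$ is not in an accepting or rejecting state and $\sigma(d)$ is not in the initial state. All pairs $(d_t,d_{t+1})$ with $0\le t<T$ are legal.

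The *view* of a dart at cell $i$ is the content of cells $i-3,\dots,i+3$, padded at the ends of the tape. Both $\sigma$ and $\sigma^{-1}$ change only cells within distance 1 of the head, and inspect only cells within distance 2. Thus the view of $d$ at $i$ determines letter $i$ of both $\sigma(d)$ and $\sigma^{-1}(d)$.

A token is a triple $(j,i,y)$, where $j$ is a class, $i$ is a cell, and $y$ is the view of some dart at $i$. It is marked if $y$ shows an accepting or rejecting state. The frame $S_t$ consists of the $q$ views of $d_t$, in class $t$. Tokens $(j,i,y)$ and $(j+1,i',y')$ conflict unless there is a legal pair whose first dart has view $y$ at $i$ and whose second dart has view $y'$ at $i'$. All other pairs of tokens are decided by (T1). Conflicts can be tested in polynomial time, since only the head position and constantly many cells matter.

It remains to check (T2). Consecutive frames have no conflicts. Let $t<T$, and take a token of $V_{t+1}\setminus S_{t+1}$. It disagrees with $d_{t+1}$ in some cell $i$. The token of $S_t$ at cell $i$ determines that letter, so the two tokens conflict. For $t=T$, the token at the head shows a final state, so it conflicts with all of $V_{T+1}$. The backward direction is symmetric, using the initial state for $t=0$. ∎

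### A.2 The financial system

Given a track, set
$$\varepsilon=\frac1{20m},\quad K=\frac1{\varepsilon^2},\quad H=\frac m\varepsilon,\qquad\beta=q-0.4,\quad\gamma=q-0.3,\quad\alpha=q-0.2.$$
Each token $v$ becomes a gate. It has two further gates, its *forward trigger* and its *backward trigger*. A token of $S_0$ also has a *start trigger*. Each class $j$ has a *control gate* $c_j$.

Let $g_v$ be the sum of the losses of the triggers of $v$, and let $W_\tau=S_\tau\cup S_{\tau+1}\cup S_{\tau+2}$. We use the linear expressions
$$Y_j=\sum_{v\in V_j}x_v,\qquad N_v=\sum_{u\text{ conflicts with }v}(x_u+Kg_u),\qquad N_*=\sum_{u\in V\setminus W_0}(x_u+Kg_u).$$
The gates are defined as follows, where $v\in V_j$.

| Gate | Assets | Liabilities |
|---|---|---|
| token $v$ | $1$ | $1+Kg_v$ |
| forward trigger of $v$ | $\alpha+HN_v$ | $Y_{j-1}$ |
| backward trigger of $v$ | $\beta+HN_v+Hx_{c_{j+2}}$ | $Y_{j+1}$ |
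| start trigger of $v\in S_0$ | $\beta+HN_*+Hx_{c_2}$ | $q$ |
| control gate $c_j$ | $\gamma$ | $Y_j$ |
| output gate $z$ | $1$ | $4\sum_{u\text{ accepting}}x_u$ |

There are $n=\Theta(m)$ banks, and no gate refers to itself. All gates and the source have positive external assets, so the system is non-degenerate. Multiplying all data by 10 leaves $F$ unchanged and gives polynomially bounded integers. The only frames needed for the construction are $S_0,S_1,S_2$.

Note that triggers and control gates always have liabilities of at most $m$.

### A.3 Guarantees cannot skip ahead

We call a token $v$ *occupied* if $\max(x_v,Kg_v)>\varepsilon$, and write $O$ for the set of occupied tokens. A trigger is *enabled* if its true loss is positive.

**Lemma 12.** *Suppose that $O\subseteq W_\tau$.*

- *(a) If the forward trigger of $v$ is enabled, then $v$ conflicts with no occupied token, and there is a $t\in[\tau,\tau+2]$ with $S_t\subseteq O$, $Y_t>\alpha$ and $v\in S_{t+1}$.*
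- *(b) If the backward trigger of $v$ is enabled, then $v$ conflicts with no occupied token, and there is a $t\in[\tau,\tau+2]$ with $S_t\subseteq O$, $Y_t>\beta$ and $v\in S_{t-1}$.*
- *(c) If a start trigger is enabled, then $O\subseteq W_0$.*

*In (a) and (b), the frame $S_t$ is nonempty.*

*Proof.* An occupied token that appears in $N_v$ or $N_*$ gives the trigger assets of more than $H\varepsilon=m$, which disables it. This proves (c) and the claims about conflicts.

In (a) and (b), the relevant neighboring class has a total loss above $\alpha$ or $\beta$, respectively, and hence above $q-0.4$. Unoccupied tokens contribute at most $m\varepsilon=0.05$, so at least $q$ tokens of this class are occupied. Since $O\subseteq W_\tau$, they form an entire frame $S_t$ with $t\in[\tau,\tau+2]$. The token $v$ conflicts with none of them, and (T2) completes the proof. ∎

**Lemma 13.** *After $k$ admissible steps from the all-ones state, we have $O\subseteq W_\tau$ for some $\tau$ with $0\le\tau\le\min(k,T-2)$.*

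*Proof.* Initially $O$ is empty. A step changes the status of at most one token, and removing a token from $O$ does no harm. A step of the token gate $v$ gives $x_v\le f_v\le Kg_v$, so it cannot make $v$ occupied. Hence $v$ can only enter $O$ through a step of an enabled trigger.

For a start trigger, Lemma 12(c) lets us continue with $\tau=0$. Otherwise, $v$ lies in one of the frames $S_{\tau-1},\dots,S_{\tau+3}$, and it conflicts with no occupied token. If $v\in W_\tau$, we keep $\tau$. If $v\in S_{\tau+3}$, then (T1) shows that $O$ misses $S_\tau$, and we continue with $\tau+1$. If $v\in S_{\tau-1}$, then $O$ misses $S_{\tau+2}$, and we continue with $\tau-1$. The frame of $v$ is nonempty, so the new index stays in $[0,T-2]$. ∎

Being unoccupied is a closed condition, and there are finitely many $\tau$. Hence every limit of reachable states also has $O\subseteq W_\tau$ for some $\tau\in[0,T-2]$.

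### A.4 The system cannot rest early

In this subsection, we fix an $\varepsilon$-stable state with $O\subseteq W_\tau$, where $\tau\in[0,T-2]$. We choose $\tau=0$ if this is possible.

A trigger is *active* if its loss is positive, and a token is active if it has an active trigger. Since $x\le f$, active triggers are enabled, and an inactive token has $x_v=g_v=0$. In particular, occupied tokens are active.

If the liabilities of a trigger or a control gate exceed its assets by at least $0.1$, then its true loss is at least $0.1/m=2\varepsilon$. Its loss is then at least $\varepsilon$. For control gates, this gives
$$Y_j\le\gamma\ \Rightarrow\ x_{c_j}=0,\qquad\qquad Y_j\ge\alpha\ \Rightarrow\ Hx_{c_j}\ge m.\tag{3}$$
We call a frame $S_t$ *saturated* if each of its tokens has loss at least $1-2\varepsilon$. For $0\le t\le T$, this implies $Y_t\ge q-0.1$.

**Lemma 14.** *Let $0\le t\le T$, and suppose that all active tokens lie in $S_{t-2}\cup\dots\cup S_{t+2}$. Then each of the following conditions implies that $S_t$ is saturated:*

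- *(i) $Y_{t-1}\ge q-0.1$;*
- *(ii) $Y_{t+1}\ge\gamma$ and $Y_{t+2}\le\gamma$;*
- *(iii) $t=0$ and $Y_2\le\gamma$.*

*Proof.* Let $v\in S_t$. The hypothesis gives $N_v=0$, and also $N_*=0$ if $t=0$. By (3), the forward, backward or start trigger of $v$, respectively, has liabilities exceeding its assets by at least $0.1$. Hence $g_v\ge\varepsilon$ and $Kg_v\ge1/\varepsilon$. This gives $f_v\ge1-\varepsilon$, and so $x_v\ge1-2\varepsilon$. ∎

**Lemma 15.** *The frame $S_T$ is saturated, and all active tokens lie in $S_{T-1}\cup S_T$.*

*Proof.* Some token is active, since otherwise Lemma 14(iii) would saturate $S_0$. By Lemma 12 and the choice of $\tau$, each active token lies in a frame with index in $[\tau-1,\tau+3]$. Its class determines this index. Let $p$ and $p'$ be the smallest and the largest index that occur. Since there are ten classes, $Y_{p-1}=Y_{p'+1}=0$. A start trigger can only be active if $\tau=p=0$, and it then belongs to frame $p$.

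As $Y_{p-1}=0$, the active triggers in frame $p$ are backward or start triggers. In both cases $p+1\le T$, and (3) gives
$$Y_{p+2}<\alpha.\tag{4}$$

*At most three frames are active.* Suppose that $p'\ge p+3$. An active trigger in frame $p'$ must be a forward trigger, so $Y_{p'-1}>\alpha$. By (4), this excludes $p'=p+3$. Hence $p=\tau-1$ and $p'=\tau+3$. Then frame $p$ has an active backward trigger, so $S_\tau\subseteq O$ by Lemma 12(b). But the tokens of $S_\tau$ conflict with those of frame $p'$, which contradicts Lemma 12(a).

Thus all active tokens lie in $W_p$, and $Y_{p+3}=0$. Lemma 14 applies to each of the indices $p$, $p+1$ and $p+2$ that is at most $T$.

*Frame $p+1$ is saturated.* We distinguish three cases.

1. If $Y_{p+2}\ge\gamma$, then (ii) saturates frame $p+1$.
2. If $Y_{p+2}<\gamma$, and either $Y_{p+1}\ge\gamma$ or $p=0$, then (ii) or (iii) saturates frame $p$. Now (i) saturates frame $p+1$.
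3. The remaining case is the tipping point, where $p\ge1$ and $Y_{p+1},Y_{p+2}<\gamma$. Frame $p+2$ has no enabled trigger, since $Y_{p+1}<\alpha$ and $Y_{p+3}=0$. So it has no active token, and $Y_{p+2}=0$. Frame $p$ has an active backward trigger, so frame $p+1$ is occupied, and hence active. Its active triggers must be forward triggers, which gives $Y_p>\alpha>\gamma$. All active tokens now lie in $S_p\cup S_{p+1}$, so Lemma 14(ii) applies with $t=p-1$. This contradicts $Y_{p-1}=0$, so this case does not occur.

*Frame $p+1$ is the last one.* If $p+2\le T$, then (i) saturates frame $p+2$, which contradicts (4). Hence $p+1=T$. ∎

### A.5 Proofs of the theorems

By Lemma 13 and the remark after it, Lemma 15 applies to every reachable $\varepsilon$-stable state and to every attainable equilibrium. Both kinds of states exist, by Lemma 8 and Theorem 3.

*Proof of Theorem 9.* Apply Lemma 11 to a machine that counts in binary on its tape. Then $n=\Theta(q)$ and $T=2^{\Omega(n)}$. Let $v$ be a marked token of $S_T$. By Lemma 15, we have $x_v\ge1-2\varepsilon$ in every reachable $\varepsilon$-stable state and every attainable equilibrium. The token $v$ belongs to no earlier frame, so by Lemma 13, we have $x_v\le\varepsilon$ after any sequence of fewer than $T-2$ steps. The two bounds differ by $1-3\varepsilon>\frac12$. ∎

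*Proof of Theorem 10.* For the upper bound, consider the grid of Lemma 8. Its states have polynomial bit length, and both admissibility of a step and $\varepsilon$-stability can be tested in polynomial time. We enumerate the $\varepsilon$-stable grid states, and test each for reachability within the grid. This takes polynomial space by Savitch's theorem [18], and Lemma 8 ensures that the search succeeds.

For the lower bound, apply Lemma 11 to a fixed polynomial-space machine for a PSPACE-complete language, such as the true quantified Boolean formulas [8]. The system can be built in polynomial time. Consider any reachable $\varepsilon$-stable state or attainable equilibrium.

If the machine accepts, then by Lemma 15, some accepting token has loss at least $1-2\varepsilon\ge0.9$. Thus $l_z\ge3.6$, and $x_z\ge1-\frac1{3.6}-\varepsilon>\frac12$. If the machine rejects, then no frame contains an accepting token, so all accepting tokens are inactive. Thus $l_z=0$ and $r_z=1$. ∎
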